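# Minimax-Optimal Adaptive Sparsification for Communication-Efficient Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines the optimal trade-off between delay regret and constraint violation for adaptive threshold sparsification in distributed learning. Over $T$ iterations, the AdaSparse algorithm of Moradi Kalarde et al. guarantees $O(T^{(3-\mu)/2})$ dynamic regret and $O(T^{(\mu-1)/2})$ time-averaged violation of a convergence constraint. No choice of $\mu$ gives both sub-linear regret and vanishing violation. We propose PriceSparse, which coordinates the devices through a broadcast price and occasional uplink reports, and we count the delay of every report in its regret. For a fixed system and any relative violation level $v\in[0,1]$, it achieves $O(\min\{T^{2/3},v^{-2}\})$ dynamic regret and retains the $O(1/\sqrt T)$ convergence rate. Thus any fixed positive tolerance yields constant regret, and exact feasibility yields $O(T^{2/3})$ regret. We prove matching lower bounds for randomized protocols. Together, the bounds characterize the minimax regret in terms of the horizon, the violation level, the number of devices, the model size, and the cost of a report.

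**CCS Concepts:** Computing methodologies → Distributed computing methodologies; Theory of computation → Online algorithms.

**Keywords:** Distributed Learning, Sparsification, Delay, Dynamic Regret, Lower Bounds

## 1 Introduction

In distributed stochastic gradient descent (DSGD), a device can shorten its upload by sending only the gradient entries that exceed a threshold. Higher thresholds save time but perturb the model updates. When link speeds differ among devices and change over time, the permissible perturbation is a shared budget that should be spent where it saves the most delay.

Moradi Kalarde, Liang, Dong, Eldemerdash Ahmed, and Cheng [11] formalized this as delay minimization under a long-term constraint on the squared thresholds. Their algorithm, AdaSparse, is compared with an oracle that divides the budget optimally among the devices in every iteration. Their main result [11, Corollaries 2 and 3] gives $O(T^{(3-\mu)/2})$ dynamic regret, $O(T^{(\mu-1)/2})$ time-averaged violation, and $O(1/\sqrt T)$ convergence for $\mu\le2$.

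This regret bound is sub-linear only when the violation bound diverges. The obstacle is that the oracle moves budget between devices, while each AdaSparse device acts alone. Coordination can remove the obstacle, but its messages use the uplink whose delay is being minimized. In the worst case, reporting in every iteration adds linear regret by itself.

We resolve this trade-off with the cost of coordination included. Suppose there are $M$ devices and $n$ model parameters, one coordinate takes at most $d$ seconds to send, and a control message costs as much as $\kappa\in(0,1]$ coordinates. Define

$$
\mathcal R_\chi(u)\triangleq\frac{\chi\kappa d}{u^2}+\frac{nd\,uT}{e^{u^2T/M}-1},\qquad
v_0\triangleq\max\Big\{\frac1{\sqrt T},\Big(\frac{\kappa}{MnT}\Big)^{1/3}\Big\},\tag{1}
$$

and write $\mathcal R=\mathcal R_1$. Our contributions are as follows:

- We propose *PriceSparse*. For a relative violation level $v\le1$ and $u=\max\{v,v_0\}$, its expected regret is at most $10\,\mathcal R(u/12)$. A deterministic variant meets the violation level and has regret at most $10\,\mathcal R_M(u/12)$ on every sample path.
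- For $M\ge4$ and $u\le1/32$, we prove that every protocol with violation level $v$ has worst-case expected regret at least $\mathcal R(56u)/4128$. In particular, the minimax regret without violation is $\Theta\big(Mnd\sqrt T+\kappa^{1/3}d(MnT)^{2/3}\big)$. For fixed $v>0$ and large $T$, it is $\Theta(\kappa d/v^2)$, independent of $T$, $M$, and $n$.
- We show that under PriceSparse, sparsification adds only $O(1/T)$ to the convergence bound of DSGD.

**Table 1: Dynamic regret for fixed $M\ge4$, $n$, $d$, and $\kappa$.**

| Time-averaged violation | Bound in [11] | This work (upper and lower bounds) |
|---|---|---|
| Small constant | $O(T)$ | $\Theta(1)$ |
| $T^{-s}$, $0<s\le1/3$ | $O(T^{1+s})$ | $\Theta(T^{2s})$ |
| Zero | None | $\Theta(T^{2/3})$ |

## 2 Related Work

### 2.1 Fixed and Adaptive Sparsification

Top-$k$ [1] and fixed-threshold sparsification [14] are commonly combined with error feedback [16]. Adaptive schemes tune the sparsity to control the gradient variance [18] or the training time [8]. The closest work is [11], from which we take the training framework, the constraint, the benchmark, and the finite search for a threshold. It gives no lower bounds and does not coordinate the devices.

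### 2.2 Online Optimization with Long-Term Constraints

Virtual queues can compete with lookahead benchmarks on arbitrary sample paths [12], and dual prices are standard in online allocation [2]. Stradi et al. [17] obtain $\tilde O(\sqrt T)$ dynamic regret under a hard budget against a benchmark that follows a spending plan. Braverman et al. [3] obtain horizon-independent regret against finitely many pacing experts when allocations are fractional. In these works, the consumption in each round is observed for free. Here it is private to the devices and costly to report. Our bounds show that $\sqrt T$ regret without violation is then unattainable as $T$ grows.

Our price function draws on exponential pricing [7] and on the wealth arguments of coin betting [13]. Exponentially small loss in exchange for a small linear slack appears in the prediction setting of [10].

### 2.3 Learning with Costly Feedback

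Randomly sampled feedback underlies label-efficient prediction [4]. Paid observations [15] and bandit switching costs [6] lead to $T^{2/3}$ rates, and the lower bound in [6] uses a random walk of losses. Communication–regret trade-offs for distributed experts are studied in [19]. Our two reporting rules are adapted from distributed counting [5, 9]. These works do not involve a shared long-term budget. Our additions are a queue that pays for its own updates, a price function that is optimal in all parameter regimes, and lower bounds that respect the error-feedback dynamics.

## 3 Preliminaries

### 3.1 Distributed Learning System Model

The devices minimize $f=\frac1M\sum_{m=1}^Mf_m$ over $\mathbb R^n$. In iteration $t\in\{0,\dots,T-1\}$, device $m$ obtains $\mathbf g_{m,t}=\nabla f_m(\mathbf w_t)+\mathbf z_{m,t}$. We use the assumptions of [11, 14] in the following standard form.

- **A1. Smoothness:** Each $\nabla f_m$ is $L$-Lipschitz.
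- **A2. Lower bound:** $f\ge f^\star$.
- **A3. Bounded noise:** Given the past, the $\mathbf z_{m,t}$ are independent across devices and have mean zero. Their second moments are at most $A\|\nabla f_m(\mathbf w_t)\|^2+\sigma^2$.
- **A4. Bounded similarity:** $\frac1M\sum_m\|\nabla f_m-\nabla f\|^2\le C\|\nabla f\|^2+\zeta^2$ everywhere.

### 3.2 Communication Model

Sending one coordinate takes device $m$ time $d_{m,t}\in[0,d]$, and delays add across devices. As in [11], the downlink broadcast is not charged.

A device may also send a *control message*, at delay $\kappa d_{m,t}$. Our algorithm sends only a positive integer no larger than $\lceil n/\kappa\rceil$. For $\kappa=1$, this integer fits in one index field and is charged as a full coordinate. Our lower bounds allow messages of any length.

An *environment* specifies losses and noise satisfying A1–A4, together with the delays. The delays and noise distributions may depend on all earlier iterations. The regret and violation bounds of [11] hold on every sample path, so they apply to this class.

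## 4 Framework for Distributed Learning with Coordinated Sparsification

The learning rate $\gamma$ is constant, and the error memories start at $\mathbf e_{m,0}=\mathbf 0$. Iteration $t$ has four steps.

1. **Broadcast:** The server sends $\mathbf w_t$ and any side information.
2. **Error feedback:** Device $m$ forms $\hat{\mathbf g}_{m,t}=\mathbf g_{m,t}+\mathbf e_{m,t}/\gamma$.
3. **Sparsification:** The devices simultaneously choose thresholds $\lambda_{m,t}\ge0$ and optional control messages. Device $m$ sends the vector $\tilde{\mathbf g}_{m,t}$ that retains the entries of $\hat{\mathbf g}_{m,t}$ with magnitude greater than $\lambda_{m,t}$.
4. **Update:** $\mathbf e_{m,t+1}=\gamma(\hat{\mathbf g}_{m,t}-\tilde{\mathbf g}_{m,t})$ and $\mathbf w_{t+1}=\mathbf w_t-\frac\gamma M\sum_m\tilde{\mathbf g}_{m,t}$.

A *protocol* determines the side information, thresholds, and messages from what each party has observed. It may use shared randomness and all current and past delays. Gradients are private, so a device reveals information only through what it sends. The delay of sending the sparse vector at threshold $\lambda$ is

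$$
\tau_{m,t}(\lambda)\triangleq d_{m,t}\,\big|\{i:|\hat g^i_{m,t}|>\lambda\}\big|\in[0,nd].
$$

## 5 Adaptive Sparsification Design

### 5.1 Regret–Violation Trade-off

For a given $\epsilon>0$, the long-term constraint of [11] is $\frac1{MT}\sum_{t,m}\lambda_{m,t}^2\le\epsilon$. The benchmark thresholds $\{\bar\lambda_{m,t}\}_m$ solve the per-iteration problem [11, Eq. (41)]:

$$
\min_{\{\lambda_m\}}\ \sum_m\tau_{m,t}(\lambda_m)\quad\text{s.t.}\quad\sum_m\lambda_m^2\le M\epsilon.\tag{2}
$$

As in that work, (2) is evaluated at the vectors $\hat{\mathbf g}_{m,t}$ that the protocol encounters. The relative violation and the dynamic regret are

$$
\mathrm{Vio}_T\triangleq\frac{\sum_{t,m}\lambda_{m,t}^2}{MT\epsilon}-1,
$$

$$
\mathrm{Reg}_T\triangleq\sum_{t,m}\Big(\tau_{m,t}(\lambda_{m,t})-\tau_{m,t}(\bar\lambda_{m,t})+\kappa d_{m,t}\mathbb 1\{m\text{ sends a control message at }t\}\Big).
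$$

A protocol is *$v$-feasible* if $\mathbb E\,\mathrm{Vio}_T\le v$ in every environment. The minimax regret is

$$
R^\star(v)\triangleq\inf_{v\text{-feasible protocols}}\ \sup_{\text{environments}}\mathbb E\,\mathrm{Reg}_T .
$$

### 5.2 Training Convergence Analysis

The following is [11, Proposition 1], which builds on [14], restated for random thresholds. We include the proof for completeness.

**Proposition 1.** *If $\gamma\le\frac{M}{2L(A(C+1)+M)}$, every $v$-feasible protocol satisfies*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\mathbf w_t)\|^2\le\frac{4(f(\mathbf w_0)-f^\star)}{\gamma T}+\frac{2\gamma L(A\zeta^2+\sigma^2)}M+2(1+v)nL^2\gamma^2\epsilon.\tag{3}
$$

*Proof.* Let $\mathbf e_t$ and $\mathbf g_t$ be the averages of $\mathbf e_{m,t}$ and $\mathbf g_{m,t}$ over $m$. Then $\tilde{\mathbf w}_t=\mathbf w_t-\mathbf e_t$ satisfies $\tilde{\mathbf w}_{t+1}=\tilde{\mathbf w}_t-\gamma\mathbf g_t$. By A1, A3, and A4,

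$$
\langle\nabla f(\tilde{\mathbf w}_t),\nabla f(\mathbf w_t)\rangle\ge\tfrac12\|\nabla f(\mathbf w_t)\|^2-\tfrac{L^2}2\|\mathbf e_t\|^2,
$$

$$
\mathbb E\|\mathbf g_t\|^2\le\Big(1+\tfrac{A(C+1)}M\Big)\mathbb E\|\nabla f(\mathbf w_t)\|^2+\tfrac{A\zeta^2+\sigma^2}M .
$$

Smoothness and the condition on $\gamma$ therefore give

$$
\mathbb Ef(\tilde{\mathbf w}_{t+1})\le\mathbb Ef(\tilde{\mathbf w}_t)-\tfrac\gamma4\mathbb E\|\nabla f(\mathbf w_t)\|^2+\tfrac{\gamma^2L(A\zeta^2+\sigma^2)}{2M}+\tfrac{\gamma L^2}2\mathbb E\|\mathbf e_t\|^2 .
$$

Summing over $t$ and using $\mathbf e_0=\mathbf 0$ and $\|\mathbf e_{t+1}\|^2\le\frac{n\gamma^2}M\sum_m\lambda_{m,t}^2$ yields (3). □

### 5.3 PriceSparse Algorithm

The server posts a price for the budget, measured in units of delay. Devices report their payments in multiples of a quantum $H$, chosen so that a report costs only a small fraction of the amount reported. A single virtual queue records the balance and determines the next price.

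Fix $\eta\in(0,1/12]$. Set $\chi=1$ for the randomized variant and $\chi=M$ for the deterministic variant. Define

$$
H\triangleq\frac{\kappa d}\eta,\qquad a\triangleq\frac{\mathcal R_\chi(\eta)}{\eta T}=\frac{\chi H}{\eta^2T}+\frac{nd}{e^{\eta^2T/M}-1},\qquad\omega(z)\triangleq\chi H+M\min\{z,nd\}.\tag{4}
$$

The two terms of $\omega$ account for rounding errors and for the payments of one iteration. Define the increasing bijection $F:\mathbb R\to(0,\infty)$ by

$$
q=\frac1\eta\int_{2a}^{F(q)}\frac{\omega(z)}z\,dz.\tag{5}
$$

**Algorithm 1: PriceSparse.** Initialize $Q_0=0$ and $r_{m,0}=0$ for all $m$. In iteration $t$:

1. **Price:** The server broadcasts $p_t=F(Q_t)-a$.
2. **Threshold:** Device $m$ selects
$$
\lambda_{m,t}\in\arg\min_{0\le\lambda\le\sqrt{M\epsilon}}\ \tau_{m,t}(\lambda)+p_t\frac{\lambda^2}{M\epsilon}.\tag{6}
$$
It sets $x_{m,t}=\lambda_{m,t}^2/(M\epsilon)$ and $y_{m,t}=p_tx_{m,t}/(1+\eta)$.
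3. **Report:** Device $m$ computes an integer $N_{m,t}$ and sends it only if it is positive.
   - *Randomized:* $N_{m,t}$ is an independent unbiased rounding of $y_{m,t}/H$ to an adjacent integer, and $r_{m,t+1}=0$.
   - *Deterministic:* $N_{m,t}=\lfloor(r_{m,t}+y_{m,t})/H\rfloor$ and $r_{m,t+1}=r_{m,t}+y_{m,t}-HN_{m,t}\in[0,H)$.
4. **Queue update:** With $D_t=\min\{(p_t-3\eta a)^+,Mnd\}$, the server sets
$$
Q_{t+1}=Q_t-D_t+H\sum_mN_{m,t}.\tag{7}
$$

The queue may be negative, but Lemma 2 shows that $p_t>0$. Since $\tau_{m,t}$ is a right-continuous step function, (6) has a minimizer at zero or at the magnitude of an entry, as in [11, Proposition 2]. Each device thus needs $O(n\log n)$ operations, the same as in AdaSparse.

Write $X_t=\sum_mx_{m,t}$ and $Y_t=\sum_my_{m,t}$. Comparing with $\lambda=0$ in (6) gives $p_tx_{m,t}\le nd$. Since also $x_{m,t}\le1$,

$$
\chi H+Y_t\le\chi H+M\min\{p_t,nd\}\le\omega(F(Q_t)).\tag{8}
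$$

## 6 Theoretical Performance Analysis

Sections 6.1–6.4 analyze PriceSparse and use no assumption on the gradients. For the deterministic variant, all expectations in these sections can be omitted, and the bounds hold on every sample path. Sections 6.5 and 6.6 establish optimality.

### 6.1 Properties of the Price Function

Let $b=e^\eta a$. On the half-line $\{q:F(q)>b\}$, define

$$
\psi(q)\triangleq\frac1{F(q)-b},\qquad\Psi(q)\triangleq\int_q^\infty\psi(s)\,ds .
$$

**Lemma 1.** *The following hold.*

*(i) If $z=F(q)$, then $F(q+\omega(z))\le e^\eta z$ and $F(q-\omega(z))\ge(1-\eta)z$.*

*(ii) The function $\psi$ is decreasing and convex.*

*(iii) $\Psi(0)\le6.25\,\eta T$ and $F^{-1}(a)\ge-3\eta aT$.*

*Proof.* By (5), $F'=\eta F/\omega(F)$. Since $\omega$ is nondecreasing, $\ln F$ is concave. Since $\omega(z)/z$ is decreasing, $F$ is convex. The corresponding tangent inequalities at $q$ give (i).

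The derivative of $\ln(F-b)$ is $\frac\eta{\omega(F)}\cdot\frac F{F-b}$, which is positive and decreasing. Hence $\ln\psi$ is decreasing and convex, which gives (ii).

For (iii), (4) implies $\chi H/a\le\eta^2T$ and $M\ln(1+nd/a)\le\eta^2T$. Thus

$$
\Psi(0)=\frac1\eta\int_{2a}^\infty\frac{\omega(z)\,dz}{z(z-b)}\overset{(a)}\le\frac{2.5}\eta\int_{2a}^\infty\frac{\omega(z)}{z^2}dz\overset{(b)}\le\frac{2.5}\eta\Big(\frac{\chi H}{2a}+2M\ln\Big(1+\frac{nd}a\Big)\Big)\le6.25\,\eta T,
$$

where (a) uses $b\le1.2a$, and (b) uses $\min\{z,nd\}\le2z\,nd/(z+nd)$. Finally, since $\min\{1,x\}\le2\ln(1+x)$ for $x\ge0$,

$$
-F^{-1}(a)=\frac1\eta\int_a^{2a}\frac{\omega(z)}zdz\le\frac{\omega(a)}\eta\le3\eta aT.\qquad\square
$$

### 6.2 Lower Bound on the Virtual Queue

**Lemma 2.** *For all $t$, we have $F(Q_t)>b$ and $F(Q_t-D_t)-b>(1-\eta)D_t$. In particular, $p_t>0$ and $Q_t\ge-3\eta aT$.*

*Proof.* Initially, $F(Q_0)=2a>b$. Suppose $F(Q_t)>b$. If $D_t=0$, the second inequality is immediate. Otherwise, $D_t\le\min\{p_t,Mnd\}\le\omega(F(Q_t))$, and

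$$
F(Q_t-D_t)-b\overset{(a)}\ge(1-\eta)(p_t+a)-e^\eta a\overset{(b)}>(1-\eta)(p_t-3\eta a)\ge(1-\eta)D_t,
$$

where (a) is Lemma 1(i), and (b) uses $e^\eta-1+\eta<3\eta(1-\eta)$ for $\eta\le1/12$. Since $Q_{t+1}\ge Q_t-D_t$, we obtain $F(Q_{t+1})>b$, completing the induction. The last claims follow from $b>a$ and Lemma 1(iii). □

### 6.3 Constraint Violation Bound

**Proposition 2.** *For every $T'\le T$, PriceSparse satisfies $\mathbb E\sum_{t<T'}X_t\le T'+12\eta T$. In particular, $\mathbb E\,\mathrm{Vio}_T\le12\eta$.*

*Proof.* Let $U_t=Q_t+\sum_mr_{m,t}\ge Q_t$. Then $U_{t+1}=U_t-D_t+J_t$, where $J_t=Y_t$ in the deterministic variant and $J_t=H\sum_mN_{m,t}$ in the randomized variant. Since $\psi$ is decreasing,

$$
\Psi(U_{t+1})-\Psi(U_t)\le D_t\psi(Q_t-D_t)-J_t\psi(U_t+J_t)\le\frac1{1-\eta}-J_t\psi(U_t+J_t),\tag{9}
$$

where the last step uses Lemma 2.

Let $\mathbb E_t$ condition on everything before the rounding in iteration $t$. We claim that

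$$
\mathbb E_t[J_t\psi(U_t+J_t)]\ge Y_t\,\psi(Q_t+\chi H+Y_t).\tag{10}
$$

In the deterministic variant, this follows from $U_t\le Q_t+MH$. In the randomized variant, $U_t=Q_t$, $\mathbb E_tJ_t=Y_t$, and $\mathbb E_tJ_t^2\le Y_t^2+HY_t$. The case $Y_t=0$ is trivial. Otherwise, apply Jensen's inequality under the probability measure with density $J_t/Y_t$. It bounds the left side of (10) below by $Y_t\psi(Q_t+\mathbb E_tJ_t^2/Y_t)$, which proves the claim.

By (8) and Lemma 1(i),

$$
F(Q_t+\chi H+Y_t)-b\le e^\eta(p_t+a)-e^\eta a=e^\eta p_t .
$$

The right side of (10) is therefore at least $X_t/((1+\eta)e^\eta)\ge e^{-2\eta}X_t$. Summing (9), and using $\Psi\ge0$ and Lemma 1(iii), we obtain

$$
\mathbb E\sum_{t<T'}X_t\le e^{2\eta}\Big(\frac{T'}{1-\eta}+6.25\,\eta T\Big)\le T'+12\eta T,
$$

since $e^{2\eta}/(1-\eta)\le1+4\eta$ and $6.25e^{2\eta}\le8$ for $\eta\le1/12$. □

### 6.4 Dynamic Regret Bound

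**Proposition 3.** *For every $T'\le T$, the regret of PriceSparse over the first $T'$ iterations, including control messages, satisfies $\mathbb E\,\mathrm{Reg}_{T'}\le6\,\mathcal R_\chi(\eta)$.*

*Proof.* Both $\bar\lambda_{m,t}$ and $0$ are feasible in (6). Summing each of these comparisons over the devices gives

$$
\sum_m\big(\tau_{m,t}(\lambda_{m,t})-\tau_{m,t}(\bar\lambda_{m,t})\big)\le\min\{p_t,Mnd\}-p_tX_t\le3\eta a+D_t-(1+\eta)Y_t .
$$

Let $G=H\sum_{t<T'}\sum_mN_{m,t}$. There are at most $G/H$ control messages, so their total delay is at most $\eta G$. Moreover, $G\le\sum_{t<T'}Y_t$ in the deterministic variant, and these quantities have equal expectations in the randomized variant. Hence

$$
\mathbb E\,\mathrm{Reg}_{T'}\le3\eta aT+\mathbb E\Big[\sum_{t<T'}D_t-G\Big]\overset{(a)}=3\eta aT-\mathbb EQ_{T'}\overset{(b)}\le6\eta aT=6\,\mathcal R_\chi(\eta),
$$

where (a) follows from (7), and (b) from Lemma 2. □

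### 6.5 Lower Bounds on Dynamic Regret

#### 6.5.1 Common Construction

Let $f_m\equiv0$, fix an integer $\ell\ge1$, and set $\alpha=\sqrt{M\epsilon/\ell}$. To *load* a device is to give it the gradient $\pm\alpha(1,\dots,1)$ with a fresh fair sign. We load only devices with zero memory, and all other gradients are zero. Then A1–A4 hold with $\sigma^2=nM\epsilon$.

Each $\hat{\mathbf g}_{m,t}$ is either zero or $\pm\alpha(1,\dots,1)$. In the latter case, we call the device *full*. A full device either sends all $n$ entries and clears its memory, or *holds*, sending no entries and remaining full. Holding saves delay $nd_{m,t}$ and requires $\lambda_{m,t}\ge\alpha$. The benchmark (2) can let any $\ell$ devices hold. The regret is the benchmark's saving, minus the protocol's saving, plus the control delay.

We draw the environment using a hidden random parameter $\xi$, independent of the signs and of the protocol's coins. Let $Z_t$ be the number of devices that hold under a $v$-feasible protocol. Each value of $\xi$ defines a valid environment, so

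$$
\mathbb E\Big[\sum_t(Z_t-\ell)\,\Big|\,\xi\Big]\le v\ell T.\tag{11}
$$

It suffices to bound the regret on average over $\xi$. The next lemma lets us do so by correlating future delays with the protocol's current spending.

**Lemma 3.** *Let $c_0,c_1,\dots,c_{\rm end}$ be a bounded nonnegative martingale for a filtration $(\mathcal F_j)$, with $c_0$ constant and $c_{\rm end}$ determined by $\xi$. Let $W_j$ be bounded and $\mathcal F_{j+1}$-measurable, with $\sum_jW_j\le\sum_t(Z_t-\ell)$. Then*

$$
-\sum_j\mathbb E[c_jW_j]\ge\sum_j\mathbb E[(c_{j+1}-c_j)W_j]-c_0v\ell T .
$$

*Proof.* By the martingale property, $\sum_j\mathbb E[c_{j+1}W_j]=\mathbb E[c_{\rm end}\sum_jW_j]$. Conditioning on $\xi$ and using (11) bounds this by $v\ell T\,\mathbb Ec_{\rm end}=c_0v\ell T$. □

In the next two propositions, $M\ge4$, $v\ge0$, and $u=\max\{v,v_0\}\le1/32$.

#### 6.5.2 Cost of Coordination

**Proposition 4.** $\displaystyle R^\star(v)\ge\frac{\kappa d}{96\,(32u)^2}$.

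*Proof.* Set

$$
\ell=\Big\lfloor\frac M2\Big\rfloor,\qquad h=\Big\lfloor\frac1{16u}\Big\rfloor\ge\frac1{32u},\qquad\delta=\frac{\kappa dh^2}{6\ell T}.
$$

Since $u\ge v_0$ and $\ell\ge M/3$, we have $T/h^2\ge256$ and $2h\delta\le\kappa dh^3/(MT)\le nd/2$. Divide the horizon into $h^2$ blocks whose lengths differ by at most one. If block $j$ has length $K_j+1$, then $T/(2h^2)\le K_j\le T/h^2$.

*Environment.* Draw an independent fair bit $\xi_j$ for each block $j=0,\dots,h^2-1$, and let $c_0=h\delta$. Call block $j$ *active* if $0<c_j<2h\delta$. Set $c_{j+1}=c_j+\delta(2\xi_j-1)$ for an active block, and $c_{j+1}=c_j$ otherwise. Take two disjoint groups of $\ell$ devices. Any remaining device is never loaded. In block $j$:

- A device in the first group has per-coordinate delay $c_j/n$ and is loaded whenever its memory is zero. It is therefore always full.
- A device in the second group is *dormant* in the first iteration, with zero delay and zero gradient. It stays dormant until the first later iteration of the block that it enters with zero memory. It then becomes *awake* and has per-coordinate delay $d$ for the rest of the block. It is loaded once, on waking, if $\xi_j=1$, and is not loaded if $\xi_j=0$.

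*Regret of a block.* In iteration $t$, let $B_t$ be the number of full awake devices, $P_t$ the number of these that transmit, and $S_t$ the number of dormant devices that hold. The benchmark saves at least $ndB_t+c_j(\ell-B_t)$. The protocol saves $nd(B_t-P_t)+c_j(Z_t-S_t-B_t+P_t)$. The difference is at least

$$
c_j(\ell-Z_t)+c_jS_t+(nd-c_j)P_t .
$$

Say that a *signal* occurs if an awake device sends a nonzero vector or a control message. A signal contributes at least $\kappa d/2$, through either the last term or the control delay. The regret of block $j$ is thus at least $-c_jW_j+\Gamma_j$, where, with sums taken over the block,

$$
W_j=\sum_t(Z_t-\ell),\qquad\Gamma_j=c_j\sum_tS_t+\frac{\kappa d}2\mathbb 1\{\text{a signal occurs in block }j\}\ge0 .
$$

Let $\mathcal F_j$ be generated by all coins, all signs, and $\xi_0,\dots,\xi_{j-1}$. Lemma 3 gives

$$
\mathbb E\,\mathrm{Reg}_T\ge\sum_j\mathbb E[\Gamma_j+(c_{j+1}-c_j)W_j]-h\delta v\ell T.\tag{12}
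$$

*Coupling.* Condition on $\mathcal F_j$, and suppose block $j$ is active. Compare the two executions with $\xi_j=0$ and $\xi_j=1$, indicated by superscripts. We claim that

$$
\Gamma_j^0+\Gamma_j^1+\delta(W_j^1-W_j^0)\ge\delta\ell K_j.\tag{13}
$$

Suppose first that at least one execution has a signal. Then $\Gamma_j^0+\Gamma_j^1\ge\kappa d/2\ge3\delta\ell K_j$. The executions agree in the first iteration and $0\le Z_t\le2\ell$, so $W_j^1-W_j^0\ge-2\ell K_j$. This gives (13).

Suppose next that neither has a signal. By induction over the iterations, the server and all devices that are not awake have the same observations and actions in both executions. In particular, the waking times and $S=\sum_tS_t$ agree. Every awake device holds when $\xi_j=1$, and none holds when $\xi_j=0$. A device that is dormant in any iteration after the first must have held in the preceding one. Hence $W_j^1-W_j^0\ge\ell K_j-S$. Since $\Gamma_j^0+\Gamma_j^1=2c_jS\ge\delta S$, (13) again follows.

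*Summation.* By (13), each active block contributes at least $\delta\ell K_j/2\ge\delta\ell T/(4h^2)$ to (12) in conditional expectation. Other blocks contribute a nonnegative amount.

Let $\nu$ be the number of active blocks, and let $\pi$ be the probability that $c_{\rm end}\in\{0,2h\delta\}$. Orthogonality of martingale increments gives $\mathbb E\nu=\mathbb E(c_{\rm end}-c_0)^2/\delta^2\ge\pi h^2$. On the complementary event all blocks are active, so also $\mathbb E\nu\ge(1-\pi)h^2$. Thus $\mathbb E\nu\ge h^2/2$, and

$$
\mathbb E\,\mathrm{Reg}_T\ge\delta\ell T\Big(\frac18-hv\Big)\ge\frac{\delta\ell T}{16}=\frac{\kappa dh^2}{96}.\qquad\square
$$

#### 6.5.3 Cost of Simultaneous Decisions

The next bound holds even if control messages are free.

**Proposition 5.** $\displaystyle R^\star(v)\ge\frac{nd\,uT}{72\,(e^{3072u^2T/M}-1)}$.

*Proof.* Set

$$
\beta=32u\le1,\qquad s=\beta^2T\ge1024,\qquad k=\min\{\lceil s\rceil,\lfloor M/2\rfloor\}\ge2,\qquad\ell=\lfloor M/(2k)\rfloor\ge1 .
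$$

*Environment.* Form two teams, each consisting of $k$ cells of $\ell$ devices. The teams are on duty in alternate iterations. An on-duty device is *fresh* if its memory is zero and *stale* otherwise. Fresh devices have per-coordinate delay $c_t/n$. All other devices have zero delay and zero gradient.

Draw $\xi_t=(i_t,\theta_t)$ independently over $t$, where $i_t$ is uniform on $\{1,\dots,k\}$ and $\theta_t$ is an independent Bernoulli$(1/k)$ variable. If $\theta_t=1$, load all fresh devices. Otherwise, load only the fresh devices of cell $i_t$. Define

$$
c_0=\frac{nd}8e^{-s/k},\qquad I_t=\mathbb 1\{c_t\le nd/2\},\qquad c_{t+1}=c_t\big(1+\beta I_t(\theta_t-1/k)\big).
$$

Let $\mathcal F_t$ be generated by all coins, all signs, and $\xi_0,\dots,\xi_{t-1}$. Then $(c_t)$ is a martingale in $(0,nd]$, and $\mathbb Ec_t^2\le c_0^2(1+\beta^2/k)^t\le c_0^2e^{s/k}$. Consequently,

$$
\mathbb E[(1-I_t)c_t]\le\frac{2\,\mathbb Ec_t^2}{nd}\le\frac{c_0}4.\tag{14}
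$$

*Regret.* Let $V_t$ count the fresh devices that hold, let $S_t$ count the stale devices, and put $W_t=V_t+S_t-\ell$. Every stale device held while off duty in the preceding iteration, so $\sum_tW_t\le\sum_t(Z_t-\ell)$.

The protocol saves $c_tV_t$. The benchmark can let the fresh devices of cell $i_t$ hold. Given $\mathcal F_t$, their expected number is $\ell-S_t/k\ge\ell-S_t/2$. Writing $\rho=\mathbb E\,\mathrm{Reg}_T$, we obtain

$$
\rho\ge\sum_t\mathbb E\big[-c_tW_t+\tfrac12c_tS_t\big].\tag{15}
$$

*Correlation.* A loaded device chooses its threshold without seeing which other devices are loaded. Hence $\mathcal F_t$ determines the number $\bar V_t\le k\ell$ of fresh devices that would hold if loaded. The conditional mean of $V_t$ is $\bar V_t$ when $\theta_t=1$ and $\bar V_t/k$ when $\theta_t=0$. Therefore,

$$
\mathbb E[V_t|\mathcal F_t]\le\frac{2\bar V_t}k\le2\ell,\qquad\mathbb E\big[(\theta_t-\tfrac1k)V_t\,\big|\,\mathcal F_t\big]=\Big(1-\frac1k\Big)^2\frac{\bar V_t}k\ge\frac18\mathbb E[V_t|\mathcal F_t].\tag{16}
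$$

It follows that

$$
\begin{aligned}
\rho&\overset{(a)}\ge\frac\beta8\sum_t\mathbb E[I_tc_tV_t]+\frac12\sum_t\mathbb E[c_tS_t]-c_0v\ell T\\
&\overset{(b)}\ge\frac\beta8\sum_t\mathbb E[c_t(V_t+S_t)]-\frac\beta{16}c_0\ell T-c_0v\ell T\\
&\overset{(c)}\ge\frac\beta8(c_0\ell T-\rho)-\frac\beta{16}c_0\ell T-c_0v\ell T .
\end{aligned}
$$

Here, (a) combines (15), Lemma 3, and (16), noting that $S_t$ is $\mathcal F_t$-measurable. Step (b) uses (14) and the first bound in (16). Step (c) uses (15) and $\mathbb Ec_t=c_0$. Since $\beta/16-v\ge u$ and $1+\beta/8\le9/8$, rearranging gives

$$
\rho\ge\frac{nd\,uT}9\,\ell e^{-s/k}.
$$

Finally, let $z=3s/M=3072u^2T/M$. If $k=\lceil s\rceil$, then $\ell\ge M/(8s)$ and $e^{-s/k}\ge1/3$, so $\ell e^{-s/k}\ge1/(8z)$. Otherwise $M/3\le k<s$, so $z\ge1$ and $\ell e^{-s/k}\ge e^{-z}$. In both cases, $\ell e^{-s/k}\ge1/(8(e^z-1))$. □

### 6.6 Optimality of PriceSparse

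**Theorem 1.** *Let $v\in[0,1]$ and $u=\max\{v,v_0\}$. Run PriceSparse with $\eta=u/12$. If $v<v_0$, stop it after $T'=\lfloor(1-u)T\rfloor$ iterations, and use zero thresholds and no reports thereafter.*

*(i) The randomized variant satisfies $\mathbb E\,\mathrm{Vio}_T\le v$ and $\mathbb E\,\mathrm{Reg}_T\le10\,\mathcal R(u/12)$.*

*(ii) The deterministic variant satisfies $\mathrm{Vio}_T\le v$ and $\mathrm{Reg}_T\le10\,\mathcal R_M(u/12)$ on every sample path.*

*(iii) If $M\ge4$ and $u\le1/32$, then*

$$
\frac1{4128}\,\mathcal R(56u)\le R^\star(v)\le10\,\mathcal R(u/12).
$$

*Proof.* If $v\ge v_0$, parts (i) and (ii) follow from Propositions 2 and 3.

If $v<v_0$, Proposition 2 bounds the total spending by $T'+uT\le T$, so there is no violation. The remaining $T-T'\le2v_0T$ iterations add at most $2MndTv_0$ to the regret. We have $MndTv_0\le2\mathcal R(v_0)$. Indeed, if $v_0=(\kappa/(MnT))^{1/3}$, the first term of $\mathcal R(v_0)$ equals $MndTv_0$. If $v_0=T^{-1/2}$, the second term is at least $MndTv_0/2$, because $e^{1/M}-1\le2/M$. Since $\mathcal R_\chi$ is decreasing, the total regret is at most $6\mathcal R_\chi(u/12)+4\mathcal R(u)\le10\mathcal R_\chi(u/12)$.

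For (iii), Propositions 4 and 5 bound the two terms of $\mathcal R(56u)$ by $96R^\star(v)$ and $56\cdot72\,R^\star(v)$, respectively, since $56^2\ge3072$. The upper bound is part (i). □

**Corollary 1.** *Let $M\ge4$ and $T\ge2^{15}$. With universal constants,*

$$
R^\star(0)=\Theta\big(Mnd\sqrt T+\kappa^{1/3}d\,(MnT)^{2/3}\big).
$$

*If $u\le1/32$ and $u^2T\ge144M\ln(1+nT/\kappa)$, then $R^\star(v)=\Theta(\kappa d/u^2)$. In particular, for fixed $M,n,\kappa$ and all sufficiently large $T$,*

$$
R^\star(v)=\Theta\Big(d\min\Big\{\kappa^{1/3}(MnT)^{2/3},\ \frac\kappa{v^2}\Big\}\Big)\quad\text{uniformly over }0\le v\le\tfrac1{32}.
$$

*Proof.* The condition on $T$ gives $v_0\le1/32$. For any constant $c>0$,

$$
\mathcal R(cv_0)\le\frac{\kappa d}{(cv_0)^2}+\frac{Mnd}{cv_0}=O(MndTv_0).
$$

The matching lower bound follows from the two cases in the preceding proof, using $e^{c^2/M}-1\le(e^{c^2}-1)/M$. Theorem 1(iii) then gives the first claim.

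Under the condition on $u^2T$, the second term of $\mathcal R(u/12)$ is at most $\kappa d$, which gives the second claim. For fixed $M,n,\kappa$, this condition eventually holds for every $u\ge v_0$, since $v_0^2T$ grows as $T^{1/3}$. □

**Corollary 2.** *With $\gamma\propto1/\sqrt T$ satisfying the condition of Proposition 1, both variants converge at rate $O(1/\sqrt T)$, and the term of (3) due to sparsification is $O(1/T)$.*

*Proof.* Both variants are $v$-feasible with $v\le1$, so the claim follows from (3). □

**Remark 1.** Retuning AdaSparse cannot achieve these guarantees. Consider any $v$-feasible rule in which a device uses only its own gradients, delays, and coins. In Section 6.5.1, take $\ell=1$, set all delays to $d$, and load every device whenever its memory is zero. By (11), some device holds at most $(1+v)T/M$ times in expectation. Now load only that device. Its behavior is unchanged and the benchmark delay is zero, so the expected regret is at least $ndT(1-(1+v)/M)$. This is linear for every fixed $v<M-1$. At $v=M-1$, the constant threshold $\sqrt{M\epsilon}$ already has nonpositive regret, so small $v$ is the substantive regime.

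## 7 Conclusion

We have characterized the minimax trade-off between dynamic regret and constraint violation in adaptive sparsification when all uplink communication is charged. For a fixed system, PriceSparse achieves constant regret at any fixed positive tolerance and $O(T^{2/3})$ regret without violation, while preserving the convergence rate of DSGD. Both orders are optimal.

The results are theoretical, and we have not optimized the constants. They concern the per-iteration benchmark of [11]. The lower bounds use delays and noise that react to past transmissions, so smaller regret may be possible on stationary channels. Competing with the offline optimum over entire training trajectories is not addressed here.

## References

[1] A. F. Aji and K. Heafield. 2017. Sparse communication for distributed gradient descent. In *Proc. EMNLP*.

[2] S. R. Balseiro, H. Lu, and V. Mirrokni. 2023. The best of many worlds: Dual mirror descent for online allocation problems. *Operations Research* 71, 1.

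[3] M. Braverman, J. Liu, J. Mao, J. Schneider, and E. Xue. 2026. Optimally pacing budget spending and learning. arXiv:2610.11074.

[4] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. 2005. Minimizing regret with label efficient prediction. *IEEE Trans. Inf. Theory* 51, 6.

[5] G. Cormode, S. Muthukrishnan, and K. Yi. 2011. Algorithms for distributed functional monitoring. *ACM Trans. Algorithms* 7, 2.

[6] O. Dekel, J. Ding, T. Koren, and Y. Peres. 2014. Bandits with switching costs: $T^{2/3}$ regret. In *Proc. STOC*.

[7] R. Ghuge, S. Singla, and Y. Wang. 2025. Single-sample and robust online resource allocation. arXiv:2505.02963.

[8] P. Han, S. Wang, and K. K. Leung. 2020. Adaptive gradient sparsification for efficient federated learning: An online learning approach. In *Proc. ICDCS*.

[9] Z. Huang, K. Yi, and Q. Zhang. 2012. Randomized algorithms for tracking distributed count, frequencies, and ranks. In *Proc. PODS*.

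[10] M. Kapralov and R. Panigrahy. 2011. Prediction strategies without loss. In *Proc. NeurIPS*.

[11] F. Moradi Kalarde, B. Liang, M. Dong, Y. A. Eldemerdash Ahmed, and H. T. Cheng. 2025. Adaptive sparsification for communication-efficient distributed learning. In *Proc. ACM MobiHoc*.

[12] M. J. Neely. 2010. Universal scheduling for networks with arbitrary traffic, channels, and mobility. arXiv:1001.0960.

[13] F. Orabona and D. Pál. 2016. Coin betting and parameter-free online learning. In *Proc. NeurIPS*.

[14] A. Sahu, A. Dutta, A. M. Abdelmoniem, T. Banerjee, M. Canini, and P. Kalnis. 2021. Rethinking gradient sparsification as total error minimization. In *Proc. NeurIPS*.

[15] Y. Seldin, P. Bartlett, K. Crammer, and Y. Abbasi-Yadkori. 2014. Prediction with limited advice and multiarmed bandits with paid observations. In *Proc. ICML*.

[16] S. U. Stich, J.-B. Cordonnier, and M. Jaggi. 2018. Sparsified SGD with memory. In *Proc. NeurIPS*.

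[17] F. E. Stradi, M. Castiglioni, A. Marchesi, N. Gatti, and C. Kroer. 2025. No-regret learning under adversarial resource constraints: A spending plan is all you need! arXiv:2506.13244.

[18] J. Wangni, J. Wang, J. Liu, and T. Zhang. 2018. Gradient sparsification for communication-efficient distributed optimization. In *Proc. NeurIPS*.

[19] D. P. Woodruff and S. Zhou. 2026. Better bounds for the distributed experts problem. arXiv:2603.09168.
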